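# Exactly k-wise Haar Rotations of Optimal Size for Fast Angle Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference-angle tests have exact finite-dimensional laws when their inputs are rotated by a Haar-random matrix. Applying such a matrix takes time of order $d^2$, and the usual fast substitutes do not preserve these laws. We determine the cost of preserving them. Call a random orthogonal matrix *$k$-wise Haar* if it maps every $k$ fixed vectors exactly as a Haar matrix does, in distribution. For all $d\ge2$ and $1\le k\le d$, we prove that $\Theta(d(k+\log d))$ two-coordinate orthogonal gates are necessary and sufficient to apply such a matrix. Thus $\log d$ vectors can be treated exactly at the asymptotic cost of one Hadamard transform. For larger $k$, the cost is proportional to the number of degrees of freedom of the output. The upper bound is an existence result: some gates are fixed by the probabilistic method, and we do not bound the time needed to sample the circuit.

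## 1 Introduction

Many similarity search methods rotate their inputs at random and then compare them with a fixed configuration $S\subset\mathbb S^{d-1}$. Let $Z_S(v)$ be the point of $S$ closest to $v$, and let $A_S(v)=\langle v,Z_S(v)\rangle$. Lu, Xiao and Ishikawa (2026) introduced the kernel functions

$$K_S^1(q,v)=\langle H^\top v,Z_S(H^\top q)\rangle,\qquad K_S^2(q,v)=\frac{\langle Hq,Z_S(Hv)\rangle}{A_S(Hv)}.$$

Their main theoretical point is that, for Haar-distributed $H$, these kernels obey exact Beta laws given the reference angle. Their complexity bound, however, charges only $O(d\log d)$ for the rotation. That is the cost of a fast Johnson–Lindenstrauss transform, to which the exact analysis does not apply. Moreover, one search uses the same $H$ for many vectors, so joint laws matter as well.

A *gate* is an orthogonal map acting on at most two coordinates. A random $H\in O(d)$ is *$k$-wise Haar* if, for every fixed $X\in\mathbb R^{d\times k}$, the law of $HX$ is the same as under Haar measure. For $k<d$, Haar measure on $O(d)$ and on $SO(d)$ give the same law.

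**Problem 1.1 (Exact fast rotation).** Determine the least $T=T(d,k)$ such that some $k$-wise Haar matrix is almost surely a product of at most $T$ gates.

A uniform $k$-frame can be generated from one known frame with about $dk$ gates. The difficulty is that a single distribution must work for every input frame, and on events of arbitrarily small probability. Our main result determines the cost of this requirement.

**Theorem 1.2.** There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $1\le k\le d$,

$$c\,d(k+\log d)\le T(d,k)\le C\,d(k+\log d).$$

The additive form of the bound leaves room for only a constant number of global transforms, however large $k$ is. Two observations make this possible. (1) For a frame, the right notion of sparsity is the average *rank* of its blocks of rows, and an expander reduces this rank at a local cost. (2) After $O(d(k+\log d))$ steps, Kac's walk has not mixed exactly, but in low degrees whatever survives can be detected by a concentration inequality.

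The contributions are as follows.

(1) We construct a rotation of the stated size whose failure probability on $p$-frames is exponentially small in $dp$, for every $p\le k$ (Sec. 3).

(2) We obtain Fourier decay by a fixed power of the dimension in every representation visible to $k$ vectors. A small reweighting then gives exactness (Sec. 4).

(3) We prove the matching lower bound. For $k\ge\log d$, it holds even for arbitrary linear circuits (Sec. 5).

(4) We transfer the exact laws of both kernels, including their adaptive use on up to $k-1$ edges of a fixed graph, to the fast rotation (Sec. 6).

## 2 Related Work

Fast substitutes for Haar matrices go back at least to Ailon and Chazelle (2009), and are used in cross-polytope hashing (Andoni et al., 2015). Jain et al. (2020) obtained fast dimension reduction from Kac's walk. Ben-Basat et al. (2026) proved quantization guarantees for a few randomized Hadamard transforms. These results control particular statistics of the output.

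For the whole output, Pillai and Smith (2017) showed that Kac's walk mixes one vector in total variation in $\Theta(d\log d)$ steps. The closest result is that of Pillai, Smith and Vaikuntanathan (2026): $k$ columns are within Wasserstein distance $\varepsilon$ of uniform after $O(d(k+\log d)\log(d/\varepsilon))$ steps. With a different, nonexplicit circuit, Theorem 1.2 removes both the error and the last factor. Householder Dice (Y. M. Lu, 2021) simulates Haar products exactly, but its state grows with each input, so it does not give one fast matrix for a whole database.

Several of our ideas are borrowed:

- The head–tail splitting follows Krahmer and Ward (2011).
- The expander step is a matrix version of amplification arguments of Alon, Edmonds and Luby (1995) and Guruswami, Lee and Razborov (2010).
- The analysis of Kac's walk is a Nash-type inequality built on the eigenvalue computation in Carlen, Carvalho and Loss (2003).
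- Shrinking a vector by a complexified group comes from Kempf and Ness (1979). Its use on highest weight vectors is in the spirit of Keyl (2006).
- Alon and Lovett (2013) passed from approximate to exact uniformity for finite groups.
- The $d\log d$ lower bound uses the matrix entropy of Ailon (2013).

## 3 A Fast Random Rotation

In Secs. 3 and 4, $d$ is a sufficiently large power of two and $k\le c_0d$, where $c_0$ is a small absolute constant. A matrix is *fast* if it is a product of $O(d(k+\log d))$ gates.

For $d=mb$, let $X_1,\dots,X_b$ be the consecutive blocks of $m$ rows of $X$. Let $K=SO(m)^b$ act blockwise. Each element of $K$ costs at most $dm$ gates, and a signed permutation costs $O(d)$. The normalized Hadamard matrix $F_d$ costs $O(d\log d)$. We write $\langle Y,X\rangle=\operatorname{tr}Y^\top X$ and measure distances between matrices in Frobenius norm. A *contraction* has operator norm at most 1.

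**Lemma 3.1.** There is a fast random $G\in O(d)$ such that, for all $p\le2k$, all contractions $X,Y\in\mathbb R^{d\times p}$ and all $\alpha\in(0,1]$,

$$\mathbb P[\langle Y,GX\rangle>C\alpha^cp]\le2e^{-\alpha dp}.$$

Call $X$ *balanced* if $X_j^\top X_j=I/b$ for every $j$.

**Lemma 3.2.** Fix $\delta\in(0,1)$, and let all constants in this lemma depend on $\delta$. There is a power of two $m=\Theta(k+\log d)$, with $m\ge100k$, such that $G'=(F_b\otimes I_m)gG$, with $g$ Haar in $K$, has the following properties.

(1) If $X$ has $p\le2k$ orthonormal columns, then $G'X$ is within $\delta\sqrt p$ of a balanced matrix, except with probability $e^{-cdp}$.

(2) There are $n_0=O(1)$ realizations $U_1,\dots,U_{n_0}$ of $G'$ such that, for every such $X$, some $U_sX$ is within $2\delta\sqrt p$ of a balanced matrix.

We now assemble the rotation. The absolute constants $\epsilon$ and $\delta$ are fixed in Appendices B.4 and B.5, and all random factors are independent.

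Let $R$ be a uniform signed permutation followed by $N=\lceil d(k+\log d)/\epsilon\rceil$ Kac steps. Each step applies a Haar element of $O(2)$ to a uniform pair of coordinates.

Let $\tilde g\in K$ have independent blocks

$$\prod_{n\ge1}\exp(\tau n^{-3/2}J_n),\qquad \tau=\delta/(3n_0),$$

where the $J_n$ are Haar conjugates of a fixed orthogonal matrix with square $-I$. This convergent product is a single element of $SO(m)$, and $\|\tilde g-I\|\le\delta/n_0$.

With copies $R'$ of $R$ and $\tilde g_s$ of $\tilde g$, and a fresh Haar $g\in K$, put

$$H_1=R'GR,\qquad H_2=gG',\qquad H_3=\prod_{s=1}^{n_0}U_s^\top\tilde g_sU_s,\qquad H_0=H_3H_2H_1.$$

All four matrices are fast.

Remarks. (1) **(Roles of the stages)** The factors $H_1$, $H_2$ and $H_3$ treat low, intermediate and very high degrees, respectively.

(2) **(Staying near the identity)** In very high degrees, even an exponentially small failure probability is too large. Each factor of $H_3$ barely moves the frame, so the basis supplied by Lemma 3.2(2) is still suitable when its turn comes.

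## 4 Analysis of Probability Guarantees

Call $Z=[z_1,\dots,z_k]\in\mathbb C^{d\times k}$ *null* if $Z^\top Z=0$, and a *unit frame* if also $Z^*Z=I$. Unit frames are the matrices $(A+\mathrm iA')/\sqrt2$ for which $[A,A']$ is real with orthonormal columns. Let $Z_{[h]}$ denote the first $h$ columns.

Let $\lambda$ be a nonempty Young diagram with rows $\lambda_1\ge\dots\ge\lambda_k\ge0$ and column heights $h_1\ge h_2\ge\cdots$. Put

$$v_Z=\bigotimes_t(z_1\wedge\dots\wedge z_{h_t}),\qquad \langle v_Y,v_Z\rangle=\prod_t\det\big(Y_{[h_t]}^*Z_{[h_t]}\big).\tag{1}$$

The vectors $v_Z$ with $Z$ null span an irreducible representation $V_\lambda$ of $O(d)$, with $\pi(g)v_Z=v_{gZ}$. Let $D$ be its dimension. For $f\in V_\lambda$, write $f(Z)=\langle f,v_Z\rangle$, a polynomial in $Z$. Let $\|f\|_\infty$ be its maximum modulus on unit frames.

Schur orthogonality gives, for a uniform unit frame $Z$,

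$$\|f\|^2=D\,\mathbb E|f(Z)|^2,\qquad \|f\|_\infty\le\|f\|\le\sqrt D\,\|f\|_\infty.\tag{2}$$

Gram–Schmidt and Hadamard's inequality give, for every null $Z$,

$$|f(Z)|\le\|f\|_\infty\|v_Z\|,\qquad \|v_Z\|\le\prod_a|z_a|^{\lambda_a}.\tag{3}$$

For a random $H$, let $T_H=\mathbb E\,\pi(H)^*$. Then $(T_Hf)(Z)=\mathbb Ef(HZ)$, so $T_H$ increases neither norm. We measure $\lambda$ by two quantities:

$$W=\sum_{(a,t)\in\lambda}\log\Big(1+\frac d{\max(a,t)}\Big),\qquad B=d\max_a\,a\,\psi(\lambda_a/d),$$

where $\psi(x)=\min(x,x^{1/4})$.

**Lemma 4.1.** We have $W\ge\log d$, $\log D\le4W$, and $\sum_{\lambda\ne\emptyset}e^{-3W(\lambda)}\le1$.

**Lemma 4.2.** If $B\le\epsilon W$, then $\|T_{H_1}\|\le e^{-cW}$.

**Lemma 4.3.** Suppose that $B>\epsilon W$, and let row $p$ attain the maximum defining $B$. There is an absolute constant $x_0$ such that:

(1) if $\lambda_p\le x_0d$, then $\|T_{H_2}f\|_\infty\le e^{-cW}\|f\|_\infty$ for all $f\in V_\lambda$;

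(2) if $\lambda_p>x_0d$, then $\|T_{H_3}\|\le e^{-W}$.

**Lemma 4.4.** Suppose that $2k\le c_0d$, and build $H_0$ with $2k$ in place of $k$. Let $\nu$ be the law of a product of a sufficiently large constant number of independent copies of $H_0$. There is a continuous function $w$, with $|w-1|\le1/d$, such that $w\,d\nu$ is an exactly $k$-wise Haar probability measure.

Remarks. (1) **(No additional gates)** Reweighting changes only the probabilities of the circuits.

(2) **(Relative error before reweighting)** Under $\nu$ itself, every event about the images of $k$ fixed vectors has its Haar probability up to a factor $1+O(1/d)$, however rare the event is.

## 5 Implementation and Complexity Analysis

We now deduce Theorem 1.2.

**Upper bound.** If $d$ is bounded or $k>c_0d/2$, use a true Haar matrix, which costs at most $d^2$ gates. Lemma 4.4 covers the remaining cases in which $d$ is a power of two.

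Let $d=d_1+d_2$. By the cosine–sine decomposition and Haar invariance, a Haar matrix has the law of

$$(O_1\oplus O_2)\,A\,(O_3\oplus O_4).$$

Here the $O_i$ are independent Haar matrices, and $A$ is an independent product of at most $d/2$ gates. Each $O_i$ receives $k$ vectors that are independent of it, so it may be replaced by a $k$-wise Haar matrix. Hence

$$T(d,k)\le2T(d_1,k)+2T(d_2,k)+d.$$

Two applications handle dimensions with at most three nonzero binary digits. For general $d$, let $d_1$ keep the three leading binary positions, so that $d_2<d/4$. Then $T(d,k)\le Cd(k+\log d)+2T(d_2,k)$, and the resulting series is geometric.

**Lower bound.** Put $\Psi(H)=-\sum_{a,b}H_{ab}^2\log_2H_{ab}^2$. Then $\Psi(I)=0$, and one gate increases $\Psi$ by at most 2 (Ailon, 2013). Each column $x$ of a 1-wise Haar matrix is uniform, and its entropy is at least $-\log_2\sum_ax_a^4$. Since $\mathbb E\sum_ax_a^4=3/(d+2)$, Jensen's inequality gives

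$$T(d,k)\ge\frac d2\log_2\frac{d+2}3.$$

Next, circuits with $T$ gates map a fixed orthonormal $k$-frame into a semialgebraic set of dimension at most $T$. This set must have full measure in the manifold of frames, so

$$T(d,k)\ge dk-k(k+1)/2\ge k(d-1)/2.$$

The two bounds together prove the theorem. ∎

The second argument also applies to linear circuits of fan-in two with arbitrary real coefficients, which have two parameters per operation. For $k\ge\log d$, the construction is therefore optimal in that model too.

## 6 Applications to Similarity Search

### 6.1 Exact laws for the kernel functions

**Corollary 6.1.** Use the matrix of Theorem 1.2 as $H^\top$ in $K_S^1$, or as $H$ in $K_S^2$. For any fixed configuration, query and $k-1$ data vectors, the kernel values and reference angles have exactly their Haar joint law. For $k=O(\log d)$, the rotation costs $O(d\log d)$ operations.

Indeed, these quantities are functions of $k$ rotated vectors. The case $k=3$ covers the comparison and thresholding guarantees of Lu, Xiao and Ishikawa at the rotation cost that they state.

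### 6.2 Routing with a shared rotation

In graph search, earlier tests determine which edge is tested next.

**Corollary 6.2.** Suppose that an algorithm accesses a $k$-wise Haar matrix through at most $k$ products $Hx$, with each $x$ chosen adaptively from a fixed finite set. Its transcript has the same law as with a Haar matrix. In particular, this holds for the first $k-1$ routing tests based on $K_S^2$, provided that the graph and query are independent of $H$.

**Proof.** Fix the algorithm's own randomness. For each sequence $x_1,\dots,x_k$, consider the event that the algorithm chooses this sequence and its transcript lies in a given set. This event is determined by $Hx_1,\dots,Hx_k$. Sum over the sequences. ∎

## 7 Conclusions

We showed that an oblivious rotation can reproduce Haar measure exactly on $k$ vectors with $\Theta(d(k+\log d))$ gates, and with no fewer. The exact laws of reference-angle tests are therefore compatible with fast rotation. Our constants are very large, and an explicit construction of the same size remains open.

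## Appendix A: Notations and Cited Results

The letters $c,C$ denote positive absolute constants, which may change between occurrences. The trace norm is $\|\cdot\|_1$. Nets are taken inside the sets that they cover. We use the following results.

**(F1)** If $m\ge3$ and $\phi$ is $L$-Lipschitz on $SO(m)^b$ in Frobenius norm, then $\mathbb P[\phi>\mathbb E\phi+t]\le e^{-cmt^2/L^2}$ (Meckes, 2019, Ch. 5).

**(F2)** For a random diagonal sign matrix $\Delta$ and $2\le r\le d$,

$$\mathbb E\max_{|I|\le r}\|(F_d^\top\Delta F_d)_{I,I}\|\le C\sqrt{r/d}\,\log^2d$$

(Rudelson and Vershynin, 2006, Lemma 3.5).

**(F3)** For every $b$ and $r\ge3$, some $r$-regular bipartite multigraph on $b+b$ vertices has all nontrivial singular values at most $2\sqrt r$ (Marcus, Spielman and Srivastava, 2018).

**(F4)** For $2k<d$, the $V_\lambda$ with at most $k$ rows, including the trivial one, are exactly the irreducible representations occurring in polynomials on $\mathbb R^{d\times k}$. This holds for both $O(d)$ and $SO(d)$. An $O(n)$-invariant polynomial of vectors in $\mathbb C^n$ is a polynomial in their bilinear products. We also use Pieri's rule and Weyl's dimension formula (Goodman and Wallach, 2009).

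**(F5)** On a compact group, consider the functions $f=\sum_\pi\operatorname{tr}(A_\pi\pi(\cdot))$, summed over irreducible representations, with $\|f\|_A=\sum_\pi\|A_\pi\|_1<\infty$. They form a Banach algebra under pointwise multiplication, and $\sup|f|\le\|f\|_A$ (Eymard, 1964).

## Appendix B: Proof of Lemmas

### B.1 Proof of Lemma 3.1

Replace $k$ by a power of two in $[2k,4k)$, so that it suffices to treat $p\le k$. Define

$$\Sigma_m(p,\alpha)=\Big\{X\in\mathbb R^{d\times p}:\|X\|\le1,\ \frac1b\sum_j\operatorname{rank}X_j\le\alpha p\Big\},$$

$$u_{m,k}(U,\alpha)=\sup\{\langle Y,UX\rangle/p:\ p\le k,\ X,Y\in\Sigma_m(p,\alpha)\}.$$

For powers of two $m'\le d$ and $k'\le k$,

$$u_{m,k}(U,\alpha)\le u_{m',k'}\big(U,\ 2\alpha(k/k')\max(1,m'/m)\big).\tag{4}$$

To see this, split the columns into $\lceil p/k'\rceil$ nearly equal groups. Each group has at least $pk'/(2k)$ columns. Splitting blocks does not increase their average rank, and merging them increases it by a factor of at most $m'/m$.

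**Claim 1.** For $p\le m$ and $\alpha,\rho\le1/2$, the set $\Sigma_m(p,\alpha)$ has a $\rho\sqrt p$-net of size $\exp(C\alpha dp\log\frac1{\alpha\rho})$. If the set is not $\{0\}$, then $\alpha dp\ge m$.

**Proof of Claim.** The total rank is at most $r=\lfloor\alpha bp\rfloor$, which gives the last assertion. If $r\ge1$, there are at most $\binom{b+r}r\le(C/\alpha)^r$ rank profiles. For each profile, write $X_j=A_jV_j^\top$, where $V_j$ has orthonormal columns. Approximate each $V_j$ in operator norm, and the tuple $(A_j)$ in Frobenius norm. Volume bounds give at most $(C/\rho)^{(p+m)r}$ choices, and $mr\le\alpha dp$. ∎

For a contraction $X$, let $R_j$ be the spectral projection of $X_j^\top X_j$ for eigenvalues above $1/(\beta b)$. The *head at level $\beta$* is $X^{\rm h}=(X_jR_j)_j$, and the *tail* is $X^{\rm t}=X-X^{\rm h}$. Since $R_j\preceq\beta bX_j^\top X_j$,

$$\frac1b\sum_jR_j\preceq\beta I,\qquad X^{\rm h}\in\Sigma_m(p,\beta),\qquad\|X_j^{\rm t}\|^2\le\frac1{\beta b}.\tag{5}$$

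**Claim 2.** For fixed $V\in O(d)$, contractions $X,Y\in\mathbb R^{d\times p}$, and independent Haar $g,g'\in K$,

$$\mathbb P\big[\langle g'Y,VgX\rangle>\langle g'Y^{\rm h},VgX^{\rm h}\rangle+\rho p\big]\le2e^{-c\rho^2\beta dp}.$$

**Proof of Claim.** The difference is $\langle g'Y,VgX^{\rm t}\rangle+\langle g'Y^{\rm t},VgX^{\rm h}\rangle$. The first term is centered and $\sqrt{p/(\beta b)}$-Lipschitz in $g$. The same holds for the second term in $g'$. Apply (F1). ∎

**Claim 3.** Let $\kappa$ be a sufficiently large power of two, $m=\kappa^{40}k\le d$, and $\alpha=\kappa^{-1000}$. Every $U\in O(d)$ can be extended by $O(dm)$ gates to a matrix $U^+$ such that

$$u_{m,k}(U^+,\alpha')\le u_{m,k}(U,\kappa^{40}\alpha')\quad\text{for all }\alpha',$$

$$u_{m,k}(U^+,\alpha)\le u_{m,k}(U,\kappa^{-12}\alpha)+C/\kappa.$$

**Proof of Claim.** Divide each block into $r=\kappa^{40}$ pieces of $k$ rows. Let the permutation $\Pi$ send these pieces along the edges of the graph in (F3). Take

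$$U^+=(g_2'g_1'\Pi)^\top U(g_2g_1\Pi),$$

with four independent Haar elements of $K$. The first inequality always holds, because $\Pi$ multiplies the total rank by at most $r$.

Put $\beta=\kappa^3\alpha$ and $\gamma=\kappa^{-16}\alpha$. Given $X\in\Sigma_m(p,\alpha)$, let $P_l$ project onto the row space of $X_l$. Let the $R_j$ define the head of $\Pi X$ at level $\beta$. Expander mixing, applied entrywise, and (5) give

$$\operatorname*{avg}_{\text{edges }(l,j)}\operatorname{tr}(P_lR_j)\le\alpha\beta p+2\kappa^{-20}\sqrt{\alpha\beta}\,p\le\kappa^{-18}\alpha p.$$

If $X_e$ is the piece carried by an edge $e=(l,j)$, the corresponding piece of the head is $X_eP_lR_j$. At most $\kappa^2\operatorname{tr}(P_lR_j)$ singular values of $P_lR_j$ exceed $1/\kappa$. Truncating the singular value decomposition of this piece to that rank therefore changes it by at most $\|X_e\|_F/\kappa$. Truncation only decreases its Gram matrix.

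It follows that the set $\mathcal H$ of all these heads lies within $\sqrt p/\kappa$ of $\Sigma_k(p,\gamma)$. By Claim 1, $\mathcal H$ has a $4\sqrt p/\kappa$-net of size $e^{C\gamma dp\log\kappa}$. We now use Claim 2 twice, with $\rho=1/\kappa$.

First condition on $g_2,g_2'$. Apply the claim at level $\beta$ to $\Pi X$ and $\Pi Y$, for all $X,Y$ in a $\sqrt p/\kappa$-net of $\Sigma_m(p,\alpha)$. This replaces both matrices by elements of $\mathcal H$. The total failure probability is at most

$$2\exp\big((C\log\kappa-c\kappa)\alpha dp\big).$$

Next condition on $g_1,g_1'$. Apply the claim at level $\kappa^{-12}\alpha$ to $g_1X$ and $g_1'Y$, for all $X,Y$ in the net of $\mathcal H$. The resulting head terms are at most $p\,u_{m,k}(U,\kappa^{-12}\alpha)$. The total failure probability is at most

$$2\exp\big((C\log\kappa-c\kappa^2)\gamma dp\big).$$

If the relevant set $\Sigma$ is $\{0\}$, the corresponding step is unnecessary. Otherwise, Claim 1 shows that its failure probability is at most $e^{-c\kappa k}$. A union bound over $p\le k$ gives a realization for which all steps succeed. The errors sum to at most $Cp/\kappa$. ∎

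**Iteration.** Choose a large constant integer $e_0$, put $k_0=k$, and define

$$e_{n+1}=e_n+\lfloor e_n/1000\rfloor,\quad \kappa_n=2^{e_n},\quad \alpha_n=\kappa_n^{-1000},\quad k_{n+1}=\max(1,k_n/\kappa_n^9).$$

Stop at the first $n_*$ for which $k_{n_*}=1$ and $\kappa_{n_*}^{50}\ge\log d$. Put $m_n=\kappa_n^{40}k_n$ for $n<n_*$, and $m_{n_*}=1$.

The $m_n$ with $k_n>1$ decrease geometrically. The other $m_n$ with $n<n_*$ increase geometrically and are at most $\log d$. Hence

$$\sum_nm_n=O(k+\log d).$$

By (F2) and Markov's inequality over dyadic $r$, some $U^{(n_*)}=F_d^\top\Delta F_d$ satisfies $u_{1,1}(U^{(n_*)},\alpha)\le C\sqrt\alpha\log^3d$ for all $\alpha$. For $\alpha\le\alpha_{n_*}$, this is at most $C\alpha^{1/4}$.

Working backwards, obtain $U^{(n)}$ from $U^{(n+1)}$ by Claim 3, with parameters $\kappa_n$ and $k_n$. Then $U^{(0)}$ is fast. Write $u_n(\alpha)=u_{m_n,k_n}(U^{(n)},\alpha)$. The factor in (4) is at most $\kappa_n^{10}$, and $\alpha_{n+1}\ge\alpha_n/\kappa_n$. Therefore

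$$u_n(\alpha)\le u_{n+1}(\kappa_n^{50}\alpha),\qquad u_n(\alpha_n)\le u_{n+1}(\alpha_{n+1})+C/\kappa_n.$$

The second inequality gives $u_n(\alpha_n)\le C/\kappa_n$. Since $\sum_{l<n}e_l\le2000e_n$, the first gives $u_0(\alpha)\le u_n(\kappa_n^{100000}\alpha)$.

Thus $u_0(\kappa_n^{-101000})\le C/\kappa_n$ for every $n\le n_*$, and $u_0(\alpha)\le C\alpha^{1/8}$ for $\alpha\le\kappa_{n_*}^{-202000}$. By monotonicity and $\kappa_{n+1}\le\kappa_n^2$, we get $u_0(\alpha)\le C\alpha^c$ for all $\alpha$.

Finally, let $G=g'^\top U^{(0)}g$, with fresh Haar blocks of size $m_0$. Apply Claim 2 with $\beta=\sqrt\alpha$ and $\rho=C\alpha^{1/4}$. ∎

### B.2 Proof of Lemma 3.2

(1) Put $Y=GX$, and take its head at a small constant level $\beta$. Then $\|Y^{\rm h}\|_F^2=\langle Y^{\rm h},GX\rangle$. Apply Lemma 3.1, with $\alpha=\sqrt\beta$, on a $\beta\sqrt p$-net of $\Sigma_m(p,\beta)$. For small enough $\beta=\beta(\delta)$, this gives $\|Y^{\rm h}\|_F\le\delta\sqrt p/4$, except with probability $e^{-cdp}$. Fix such a $Y$.

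Let $M_j$ be the Gram matrix of block $j$ of $(F_b\otimes I)gY$. Then

$$M_j-I/b=\frac1b\sum_{l\ne l'}\pm Y_l^\top g_l^\top g_{l'}Y_{l'}.$$

Terms from different unordered pairs are uncorrelated, and

$$\mathbb E\|Y_l^\top g_l^\top g_{l'}Y_{l'}\|_F^2=\|Y_l\|_F^2\|Y_{l'}\|_F^2/m.$$

By polar decomposition, the squared distance to the balanced matrices is at most$$\sum_j\|M_j^{1/2}-b^{-1/2}I\|_F^2\le b\sum_j\|M_j-I/b\|_F^2.$$

The right side has expectation at most $2p^2/m$. This is at most $\delta^2p/16$ when $m\ge100k/\delta^2$.

Consequently, the distance from $(F_b\otimes I)gY^{\rm t}$ to the balanced matrices has mean at most $\delta\sqrt p/2$. It is $(\beta b)^{-1/2}$-Lipschitz in $g$. Apply (F1) with deviation $\delta\sqrt p/4$, and restore the head.

(2) The orthonormal $p$-frames have a $\delta\sqrt p$-net of size $(3/\delta)^{dp}$. For a given net point, $n_0$ independent copies all fail with probability at most $e^{-cn_0dp}$. Take a union bound over the net and over $p$. ∎

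### B.3 Proof of Lemma 4.1

The first box gives $W\ge\log d$. Each box $(a,t)$ has weight at least $\log(1+1/t)$, so $e^W\ge\prod_a(1+\lambda_a)$. Hence

$$\sum_{\lambda\ne\emptyset}e^{-3W}\le\sum_{r\ge1}\Big(\sum_{n\ge2}n^{-3}\Big)^r\le1.$$

The space $V_\lambda$ lies in the Schur module $\mathsf S_\lambda(\mathbb C^d)$. Build $\lambda$ by adding its first row, the rest of its first column, the rest of its second row, and so on. Pieri's rule gives

$$D\le\prod_{a:\lambda_a\ge a}\binom{d+\lambda_a}{\lambda_a}\binom{d+h_a}{h_a}.$$

The logarithm of the first binomial is $\sum_{t\le\lambda_a}\log(1+d/t)$. It exceeds the weight of row $a$ by at most $\sum_{t\le a}\log(a/t)\le a$, and that weight is itself at least $a$. The same holds for columns, so $\log D\le4W$. ∎

### B.4 Proof of Lemma 4.2

Put $\eta=\sqrt\epsilon$, and assume that $k\le\eta d$. In this proof, the constants $c,C$ do not depend on $\epsilon$.

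Since $h_t\le B/(d\psi(t/d))$, the columns with $t>\eta d$ have total weight at most

$$B\sum_{t>\eta d}\frac1{t\psi(t/d)}\le CB/\eta\le C\eta W.\tag{6}$$

The other columns have total weight at most $k\log\binom{2d}d$. Thus $W\le4dk$ for small $\epsilon$.

Let $a_0$ be the number of rows longer than $d$, and let $\mu$ be the diagram formed by the remaining rows. Its boxes with $t\le\eta d$ have weight at least $\log(1/\eta)$ in $W$, and its other boxes have weight at least $\log2$. By (6),

$$|\mu|\le CW/\log(1/\epsilon).\tag{7}$$

Let $D'$ be the dimension of $V_\mu$ for $O(d-2a_0)$. In Weyl's formula, removing row $a\le a_0$ together with two dimensions divides the dimension by at most

$$\prod_{t\le d/2}(1+2\lambda_a/t)^2\le(5e\lambda_a/d)^d.$$

Since $a_0\le B/d$ and $\lambda_a/d\le(B/(da))^4$ for these rows,

$$\log(D/D')\le CB\le C\epsilon W.\tag{8}$$

**Claim 1.** For all $f\in V_\lambda$, we have $\|T_Rf\|\le L\|f\|_\infty$, where $\log L\le CW/\log(1/\epsilon)$.

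**Proof of Claim.** For a set $I$ of coordinates, let $P_I$ project onto the $O(I)$-invariant vectors. Let $M$ be the average of $P_I$ over pairs $I$. This positive semidefinite operator commutes with the projection $P_\pm$ onto the vectors invariant under signed permutations. Thus $T_R=M^NP_\pm$ is self-adjoint.

Take $\|f\|_\infty=1$ and $u=T_Rf$. We may assume that $\|u\|>1$. Since $\|f\|\le\sqrt D$, log-convexity of $n\mapsto\langle P_\pm f,M^nP_\pm f\rangle$ gives

$$\frac{\langle u,Mu\rangle}{\|u\|^2}\ge D^{-1/(2N)}\ge1-E,\qquad E:=\frac{2\epsilon W}{d(k+\log d)}.$$

*Step 1: invariance on most coordinates.* Put $y_r=\|P_{[r]}u\|^2$ and $\xi_r=1-y_{r+1}/y_r$. Invariance under signed permutations gives $y_1=\|u\|^2$ and $\xi_1\le E$.

For $a>r$, let $u_a=P_{[r]\cup\{a\}}u$. Swapping coordinates $a$ and $a'$ sends $u_a$ to $u_{a'}$. Under $O([r]\cup\{a,a'\})$, the vector $u_a$ is a sum of zonal spherical harmonics. The normalized inner product of each harmonic with its swap is the normalized Gegenbauer polynomial at zero. This value vanishes in odd degree, and in degree $2j$ it equals

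$$(-1)^j\frac{1\cdot3\cdots(2j-1)}{(r+1)(r+3)\cdots(r+2j-1)}.$$

In positive degree it is at most $\rho_r=3/((r+1)(r+3))$. Hence

$$\langle u_a,u_{a'}\rangle\le y_{r+2}+\rho_r(y_{r+1}-y_{r+2}).$$

Cauchy–Schwarz gives $(d-r)^2y_{r+1}^2\le y_r\|\sum_{a>r}u_a\|^2$. Combining the two inequalities yields

$$(1-\rho_r)(d-r-1)\xi_{r+1}\le(d-r)\xi_r.$$

Since $\prod_{r\ge1}(1-\rho_r)=1/4$, we obtain $\xi_r\le4dE/(d-r)$ as long as $y_r>0$.

Put $s=\lfloor8dE\rfloor$, so that $sk\le16\epsilon W$ and $s\le64\epsilon d$. For $r<d-s$, induction gives $y_r>0$ and $\xi_r\le1/2$. Therefore $u'=P_{[d-s]}u$ satisfies

$$\|u'\|_\infty\le1,\qquad\|u\|^2\le e^{8dE(1+\log d)}\|u'\|^2\le e^{C\epsilon W}\|u'\|^2.\tag{9}$$

*Step 2: the norm of $u'$.* Write a uniform unit frame as $Z=[Z',Z'']$, where $Z'$ has $a_0$ columns, and condition on $Z'$. Let $\mathcal E$ be the real span of the last $s$ coordinate vectors and the real and imaginary parts of $Z'$. Let $P$ project onto $\mathcal E$. Since $\dim\mathcal E\le d/2$, there is a real isometry $\iota:\mathcal E\to\mathcal E^\perp$.

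The matrix

$$\hat Z=[Z',\,PZ''+\mathrm i\,\iota PZ'']$$

has the same projection onto $\mathcal E$ as $Z$, and the same bilinear products in $\mathcal E^\perp$. It is therefore null. Since $u'$ is $O(\mathcal E^\perp)$-invariant, (F4) gives $u'(Z)=u'(\hat Z)$. Also, $\hat Z^*\hat Z=I\oplus2Z''^*PZ''$. By (1) and (3),

$$|u'(Z)|^2\le2^{|\mu|}\|v^\mu_{PZ''}\|^2,$$

where the superscript indicates the diagram.

The frame $Z''$ is uniform in a space of dimension $d-2a_0$, on which $P$ restricts to a projection of rank at most $s$. Schur orthogonality gives

$$\mathbb E\|v^\mu_{PZ''}\|^2\le\frac{\dim\mathsf S_\mu(\mathbb C^s)}{D'}\le\frac{\dim\operatorname{Sym}^{|\mu|}(\mathbb C^{sk})}{D'}\le\frac{2^{sk+|\mu|}}{D'}.$$

By (2), $\|u'\|^2\le2^{sk+2|\mu|}D/D'$. The claim follows from (7)–(9). ∎

**Claim 2.** For all unit frames $Y,Z$, we have $\mathbb E|\langle v_Y,v_{GZ}\rangle|\le e^{-cW}$.

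**Proof of Claim.** For nonempty columns $t\le\eta d$, put $\beta_t=\max(t,h_t)/d\le\eta$. The weight of column $t$ is at most

$$h_t\big(\log(1+1/\beta_t)+1\big)\le2h_t\log(1/\beta_t).$$

By (6), $\sum_th_t\log(1/\beta_t)\ge W/4$.

Discard the columns with $dh_t\sqrt{\beta_t}\le W/32$. Since $\beta_t\ge t/d$, their contribution to this sum is at most

$$\frac W{32}\int_0^1\frac{\log(1/x)}{\sqrt x}\,dx=W/8.$$

Consider a retained column of height $h=h_t$. Let $X,X'$ be the real $2h$-frames corresponding to $Z_{[h]},Y_{[h]}$. Then

$$\|Y_{[h]}^*GZ_{[h]}\|_1\le\|X'^\top GX\|_1\le2\max_A\langle X'A,GX\rangle.$$

Here $A$ ranges over an operator-norm $1/2$-net of the $2h\times2h$ contractions, of size at most $5^{4h^2}$.

Apply Lemma 3.1 with $\alpha=4\sqrt{\beta_t}$, and use $h\le\beta_td$. Except with probability $2e^{-dh\sqrt{\beta_t}}$, the trace norm is at most $Ch\beta_t^c$. The arithmetic–geometric mean inequality then bounds the determinant by $\beta_t^{ch/2}$, for small $\eta$.

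For retained columns, $dh_t\sqrt{\beta_t}\ge\max(\sqrt d,W/32)$. Every determinant in (1) has modulus at most 1 on unit frames. The expectation is therefore at most

$$e^{-cW}+2de^{-\sqrt d/2}e^{-W/64}.$$

This proves the claim for large $d$. ∎

Using Claim 1 twice and the self-adjointness of $T_R$,

$$\|T_RT_GT_R\|\le L\sup_Z\|T_RT_G^*v_Z\|\le L^2\sup_{Y,Z}|\mathbb E\langle v_Y,v_{GZ}\rangle|\le L^2e^{-cW}.$$

Fix $\epsilon$ small enough that $L^2\le e^{cW/2}$. ∎

### B.5 Proof of Lemma 4.3

Put $x=\lambda_p/d$ and $h=\lfloor p/8\rfloor$. The choice of $p$ gives $\psi(\lambda_a/d)\le\psi(x)p/a$ for all $a$. Since $\psi(tx)\ge t^{1/4}\psi(x)$ for $t\ge1$,

$$\lambda_{h+1}\le8^4\lambda_p.\tag{10}$$

There is also a constant integer $L_0$ such that

$$\sum_{a>L_0p}\lambda_a\le p\lambda_p/100.\tag{11}$$

To see this, fix a small $\zeta$ and assume that $k\le\zeta d$. The rows of length at most $\zeta d$ contain at most

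$$\frac W{\log(1/\zeta)}\le\frac{p\lambda_p}{\epsilon\log(1/\zeta)}\le\frac{p\lambda_p}{200}$$

boxes. Every other row satisfies $\lambda_a\le\zeta^{-3}\lambda_p(p/a)^4$. Summing gives (11) for large $L_0$.

Fix $\delta$ by $9\delta^2L_0=10^{-6}$, and put $p'=\min(L_0p,k)$. Call a unit frame $Z$ *spread* if $Z_{[p']}$ is within $3\delta\sqrt{p'}$ of a matrix $\tilde Z$ whose blocks satisfy

$$\tilde Z_j^*\tilde Z_j=I/b,\qquad\tilde Z_j^\top\tilde Z_j=0.$$

This distance is at most $10^{-3}\sqrt p$. The property is $K$-invariant. It holds whenever the corresponding real $2p'$-frame is within $3\delta\sqrt{2p'}$ of a balanced matrix.

**Claim.** Let $Z$ be spread, and let $\mathcal J$ contain at least half of the blocks. Let $E_j\subset\mathbb R^m$ be subspaces of dimension at most $2h$. There are orthogonal projections $Q_j$ on $\mathbb C^m$, of rank at most $p$ and zero outside $\mathcal J$, with $Q_j\bar Q_j=0$ and $Q_jE_j=0$, such that

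$$\|v_{\Gamma Z}\|^2\le e^{-p\lambda_p/10},\qquad\text{where } \Gamma=2^{(\bar Q-Q)/2},\quad Q=\bigoplus_jQ_j.$$

**Proof of Claim.** Enlarge $E_j$ by the real and imaginary parts of the first $h$ columns of $Z_j$. Its dimension is then at most $p/2$. For $j\in\mathcal J$, let $Q_j$ project onto the vectors that lie in the span of the first $p$ columns of $\tilde Z_j$ and are orthogonal to $E_j$.

These ranges have dimension at least $p/2$. Nullity of $\tilde Z_j$ gives $Q\bar Q=0$ and $\bar Q\tilde Z=0$. Moreover,

$$\|Q\tilde Z_{[p]}\|_F^2=\frac1b\sum_j\operatorname{rank}Q_j\ge p/4,$$

so $\|QZ_{[p]}\|_F^2\ge0.24p$. We have $|\Gamma z_a|^2=1-|Qz_a|^2/2+|\bar Qz_a|^2$, and $\bar Qz_a=0$ for $a\le h$. By (3), (10) and (11),

$$\log\|v_{\Gamma Z}\|^2\le(-0.12+8^4\cdot10^{-6}+0.01)\,p\lambda_p\le-p\lambda_p/10.\qquad∎$$

The matrix $\mathrm i(\bar Q-Q)$ is real, antisymmetric and block diagonal. Thus $\Gamma$ is a Hermitian element of the complexification of $K$. By analytic continuation, $K$-invariance and $K$-equivariance extend to $\Gamma$.

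**Part (1).** Let $\bar f$ be the average of $f$ over $K$. If $Y$ is spread, the claim gives

$$|\bar f(Y)|=|\bar f(\Gamma Y)|\le e^{-p\lambda_p/20}\|f\|_\infty.$$

By Lemma 3.2(1),

$$\|T_{H_2}f\|_\infty\le(e^{-p\lambda_p/20}+e^{-cdp})\|f\|_\infty.$$

For any fixed $x_0$ and $x\le x_0$, both exponents are at least a constant multiple of $B$. Since $B>\epsilon W\ge\epsilon\log d$, part (1) follows for large $d$.

**Part (2).** Given a unit frame $Z$, choose $s$ by applying Lemma 3.2(2) to the real frame of $Z_{[p']}$. The product of the factors of $H_3$ applied before the $s$-th is within $\delta$ of the identity in operator norm. Hence the frame on which $\tilde g_s$ acts is always spread. By independence and (2),

$$\|T_{H_3}\|\le\sqrt D\sup_{Y\text{ spread}}\|\mathbb Ev_{\tilde gY}\|.\tag{12}$$

Decompose $V_\lambda$ orthogonally into irreducible $K$-spaces $V'\cong\bigotimes_jV_{\mu_j}$. By (F4), each $\mu_j$ has at most $k$ rows. Every factor $\exp(\tau n^{-3/2}J_n)$ has a conjugation-invariant law, so its average acts on $V'$ as a scalar of modulus at most 1. Call block $j$ *light* if $\mu_{j,h+1}\le xm/100$.

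**Case 1: at least half of the blocks are not light.** In such a block, $\mu_j$ has $\ell>xm/100$ columns of height greater than $p/8$. The scalar for $\exp(\theta J)$ is $\mathbb E\langle v_{Y^0},v_{\exp(\theta J)Y^0}\rangle$, for any unit frame $Y^0$ in $\mathbb C^m$.

For a column of height $r$, let $A=(Y^0_{[r]})^*JY^0_{[r]}$. This matrix is skew-Hermitian, so its factor in (1) satisfies

$$|\det(\cos\theta\,I+\sin\theta\,A)|^2\le\exp\big(-\sin^2\theta\,(r-\|A\|_F^2)\big).$$

We have $\mathbb E\|A\|_F^2\le4r^2/(m-1)\le r/16$. Also, $\|A\|_F$ is 2-Lipschitz in the Haar matrix defining $J$. By (F1), $\|A\|_F^2\le r/2$ except with probability $e^{-cmr}$.

Hölder's inequality over these $\ell$ columns bounds the modulus of the scalar by

$$e^{-c\ell p\sin^2\theta}+e^{-cmp}.$$

For $\theta=\tau n^{-3/2}$ with $n\le x^{1/3}$, this is at most $e^{-c'mp}$, because $\tau$ is a constant and $m$ is large. Multiply over these $n$ and these blocks. The operator $\mathbb E\pi(\tilde g)$ then has norm at most $\exp(-cdp\,x^{1/3})$ on $V'$.

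**Case 2: at least half of the blocks are light.** Let $f_0\in V'$ be a unit highest weight vector, corresponding to $\bigotimes_jv^{\mu_j}_{Y_j^0}$. For $g\in K$, apply the claim to $gY$, with $\mathcal J$ the set of light blocks. Take $E_j$ to be spanned by the real and imaginary parts of the first $h$ columns of $Y_j^0$.

These columns are fixed by $\Gamma_j^{-1}$. Every unit vector $y$ satisfies $|\Gamma_j^{-1}y|^2\le1+|Q_jy|^2$. Hence (3) gives

$$\|\pi(\Gamma^{-1})f_0\|^2\le\exp\Big(\sum_{j\in\mathcal J}\mu_{j,h+1}\operatorname{rank}Q_j\Big)\le e^{p\lambda_p/100}.$$

Since $\pi(\Gamma)$ is Hermitian,

$$|\langle f_0,v_{gY}\rangle|^2=|\langle\pi(\Gamma^{-1})f_0,v_{\Gamma gY}\rangle|^2\le e^{-0.09dpx}.$$

Average over $g$ and use Schur orthogonality. The projection of $v_Y$ onto $V'$ has squared norm at most $(\dim V')e^{-0.09dpx}$.

Combining the two cases with (12),

$$\|T_{H_3}\|^2\le De^{-cdp\,x^{1/3}}+D^2e^{-0.09dpx}.$$

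Finally, $\log D\le4W\le4dp\,x^{1/4}/\epsilon$. For $x$ above a sufficiently large constant $x_0$, the right side is at most $e^{-2W}$. ∎

### B.6 Proof of Lemma 4.4

By Lemmas 4.2 and 4.3, $T_{H_0}$ contracts one of the two norms by $e^{-cW}$ on each nontrivial $V_\lambda$ with at most $2k$ rows. Let $H$ be a product of $n$ independent copies. By (2), $\|T_H\|\le\sqrt De^{-cnW}$.

Define $\phi_\lambda(g)=D\operatorname{tr}(T_H\pi(g))$. For a sufficiently large constant $n$,

$$\|\phi_\lambda\|_A\le D^{5/2}e^{-cnW}\le e^{-5W}.$$

By Lemma 4.1, the function $\phi=1+\sum_\lambda\phi_\lambda$ satisfies $\|\phi-1\|_A\le d^{-2}$.

Let $\mathcal F_r$ be the span of the functions $g\mapsto P(gX)$, where $X\in\mathbb R^{d\times r}$ and $P$ is a polynomial. For $r\le2k$, (F4) identifies it with the span of the matrix coefficients of the $V_\lambda$ with at most $r$ rows. It is closed under conjugation, and $\mathcal F_k\mathcal F_k\subset\mathcal F_{2k}$. Schur orthogonality gives

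$$\int f\,d\nu=\int f\phi\,dg\qquad(f\in\mathcal F_{2k}),\tag{13}$$

where $dg$ is Haar measure. This identity extends to uniform limits.

Let $\Pi_k$ retain the Fourier components in $\mathcal F_k$. It is a contraction for $\|\cdot\|_A$. By (F5), the equation

$$w=1-\Pi_k\big((\phi-1)w\big)$$

has a Neumann-series solution in the closure of $\mathcal F_k$, with $\|w-1\|_A\le1/d$. This solution satisfies $\Pi_k(w\phi)=1$. For $f\in\mathcal F_k$, (13) yields

$$\int fw\,d\nu=\int fw\phi\,dg=\int f\,dg.$$

Replacing $w$ by its real part preserves this identity. Then $w$ is positive, and taking $f=1$ shows that $w\,d\nu$ is a probability measure. For each fixed $X\in\mathbb R^{d\times k}$, it gives $gX$ the Haar moments of every order. The orbit of $X$ is compact, so the laws coincide. ∎
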